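# The Price of Using Every Sample Twice in Gradient Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference methods rely on either a second set of weights or two independent samples per update. The $A_t^\top$TD algorithm of Qian & Zhang (2025) takes both samples from one trajectory and separates them by a growing gap $f(t)$. We ask whether this makes one trajectory as stable as two when the learning rate is constant. It does not, because almost every sample is used twice. We prove that stability of the $2p$-th moment with two trajectories implies stability of the $p$-th moment with one, and that the factor 2 is sharp. Almost surely, the iterates obey the two-trajectory bound on their excursions on every problem if and only if $f(t)/\ln t\to\infty$. With one feature, the exact growth rate of a moment is the free energy of a two-dimensional lattice model, and on a two-state problem it is given by Onsager's formula. With two features, mean-square stability at a given learning rate is undecidable. For TD and GTD, the same question is an eigenvalue computation.

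## 1 Introduction

Off-policy temporal difference (TD) learning with function approximation can diverge. Gradient TD methods (Sutton et al., 2008) prevent this by descending the objective $\|Aw+b\|^2$. Its gradient is a product of two expectations, so a single sample gives a biased estimate. GTD handles this with a second weight vector. Qian & Zhang (2025) instead estimate one factor at time $t$ and the other at time $t+f(t)$. As the gap $f(t)$ grows, the two samples become independent, and their algorithm $A_t^\top$TD converges under diminishing learning rates.

The gap is thus a substitute for a second, independent trajectory. However, the sample that estimates $A^\top$ now will supply the TD error about $f(t)$ steps later. A larger gap postpones this second use but does not remove it. This leads to our question:

> At a constant learning rate, is one trajectory with a growing gap as stable as two independent trajectories?

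We give four answers.

1. **Half of the moments survive** (Theorem 1). If the two-trajectory algorithm is stable in the $2p$-th moment, then $A_t^\top$TD is stable in the $p$-th. No smaller order than $2p$ suffices.
2. **The threshold for a single run is $\ln t$** (Theorem 2). If the two-trajectory algorithm is stable in the $q$-th moment, its iterates are almost surely at most $t^{1/q+o(1)}$. The same holds for $A_t^\top$TD when $f(t)/\ln t\to\infty$. Otherwise the worst-case exponent is exactly $2/q$.
3. **The exact rate is a free energy** (Theorem 3). With one feature, it belongs to a two-dimensional lattice model and does not depend on the gap function.
4. **There is no exact stability test** (Theorem 4). For $f(t)=\lfloor\ln^2(t+1)\rfloor$, the gap proposed by Qian & Zhang, no algorithm decides whether a given learning rate is mean-square stable on a given problem. This holds on-policy and with two features.

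For TD, GTD and TDC, mean-square stability is decided by the spectral radius of an explicit finite matrix (Hu & Syed, 2019). Theorem 4 shows that this theory has no extension to $A_t^\top$TD.

## 2 Background

Vectors are columns, and $\|\cdot\|$ is the Euclidean norm or its operator norm. Intervals of time consist of integers.

Consider a finite Markov decision process with reward $r$, discount $\gamma\in[0,1)$, target policy $\pi$, behavior policy $\mu$ and features $x:\mathcal S\to\mathbb R^K$. Let $Y_t=(S_t,A_t,S_{t+1})$ be the transitions generated by $\mu$. For $y=(s,a,s')$, put $\rho(s,a)=\pi(a|s)/\mu(a|s)$ and

$$\hat A(y)=\rho(s,a)\,x(s)\big(\gamma x(s')-x(s)\big)^\top,\qquad \hat b(y)=\rho(s,a)\,r(s,a)\,x(s).$$

Their stationary means are $A$ and $b$, and the TD fixed point is $w_*=-A^{-1}b$.

**Assumption 2.1.** The chain induced by $\mu$ is irreducible and aperiodic, $\mu$ covers $\pi$, and $A$ is nonsingular.

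Then $\{Y_t\}$ is an irreducible aperiodic chain on the transitions of positive probability. We write $P$ for its transition matrix and $d$ for its stationary distribution. A *problem* consists of all these data, an initial distribution and a constant learning rate $\alpha>0$.

Put $g(t)=t+f(t)$. Starting from a deterministic $w_0$, the $A_t^\top$TD algorithm is

$$w_{t+1}=w_t-\alpha\,\hat A(Y_{g(t)})^\top\big(\hat A(Y_t)w_t+\hat b(Y_t)\big).$$

The *two-trajectory algorithm* uses $(Y_t,Y'_t)$ in place of $(Y_t,Y_{g(t)})$, where $\{Y_t\}$ and $\{Y'_t\}$ are independent stationary copies of the chain.

Let $M(y,y')=I-\alpha\hat A(y')^\top\hat A(y)$. The stability of the two algorithms is governed by the products

$$\Phi_{s,t}=M(Y_{t-1},Y_{g(t-1)})\cdots M(Y_s,Y_{g(s)}),\qquad \Psi_n=M(Y_{n-1},Y'_{n-1})\cdots M(Y_0,Y'_0).$$

Indeed, with zero rewards we have $w_*=0$ and $w_t=\Phi_{0,t}w_0$. With arbitrary rewards, unrolling the recursion gives a constant $C$ with

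$$\|w_t\|\le C\sum_{s=0}^t\|\Phi_{s,t}\|. \tag{1}$$

For $p>0$, define

$$\Lambda_f(p)=\limsup_{t\to\infty}\tfrac1t\ln\mathbb E\|\Phi_{0,t}\|^p,\qquad \Lambda_{\rm ind}(p)=\limsup_{n\to\infty}\tfrac1n\ln\mathbb E\|\Psi_n\|^p .$$

An algorithm is *stable in the $p$-th moment* if its exponent is negative.

The two-trajectory algorithm is ordinary linear stochastic approximation with the Hurwitz mean matrix $-A^\top A$. Hence $\Lambda_{\rm ind}(p)<0$ for all small $\alpha$ (Srikant & Ying, 2019; Durmus et al., 2021). For even $p$, $\Lambda_{\rm ind}(p)$ is the logarithm of the spectral radius of an explicit matrix, by the criterion of Hu & Syed (2019) applied to a tensor power of $M$.

## 3 Revisiting the Gap: One Trajectory as a Lattice

Wind the time axis around a cylinder of circumference $f(t)$, so that $g(t)$ lies directly above $t$. The Markov chain then couples horizontal neighbors, and the update couples vertical neighbors. The two-trajectory algorithm has only two rows. In $A_t^\top$TD, each row interacts with the row below and the row above, and the lattice grows in both directions. We work with gap functions for which it has few defects.

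**Assumption 3.1.** The function $f:\mathbb N\to\mathbb N$ is nondecreasing and unbounded, $f(t)=o(\sqrt t)$, and $f(g(t))\le f(t)+1$ for all large $t$.

This covers $\lfloor\ln^2(t+1)\rfloor$, $\lfloor c\ln(t+1)\rfloor$ for $c>0$, and $\lfloor t^a\rfloor$ for $0<a<1/2$. Note that $g$ is strictly increasing. We do not assume the summability condition of Qian & Zhang (2025),

$$\sum_t\chi^{f(t)}<\infty\quad\text{for all }\chi\in(0,1). \tag{2}$$

Condition (2) is equivalent to $f(t)/\ln t\to\infty$. One direction follows by comparison with $\sum t^{-2}$. For the other, monotonicity of $f$ and (2) imply that $t\chi^{f(t)}$ is bounded for every $\chi$.

Two lemmas connect the trajectory to the lattice.

**Lemma 1.** There are constants $C_0,m_0\ge1$ with the following property. The joint law of $\{Y_t\}$ on any $k$ disjoint intervals is at most $C_0^k$ times the law of $k$ independent stationary paths of the same lengths. If the intervals lie in $[m_0,\infty)$ and are pairwise at distance at least $m_0$, it is also at least $C_0^{-k}$ times that law.

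The proof is in Section B.1.

An *$n$-box* is a set $\{u+ih+j:0\le i,j<n\}$ on which $f$ equals $h\ge n$. Its *lines* are the $n$ intervals obtained by fixing $i$. The map $g$ sends each line but the last onto the next.

**Lemma 2.** Fix $n$. As $T\to\infty$, the interval $[m_0,T)$ contains $(1+o(1))\,T/(n(n+m_0))$ $n$-boxes whose lines are pairwise at distance at least $m_0$.

The proof is in Section B.2.

## 4 Moment Analysis of $A_t^\top$TD

With two trajectories, a long run of bad updates requires bad luck on both trajectories. With one trajectory, a single stretch of bad luck that is much longer than the gap supplies both samples. The probability of such a run is therefore about the square root of what it was. The next theorem shows that nothing worse can happen.

**Theorem 1.** Let Assumptions 2.1 and 3.1 hold, and let $p>0$.

(i) For every $\lambda>\Lambda_{\rm ind}(2p)$, there is a $C$ such that $\mathbb E\|\Phi_{s,t}\|^p\le Ce^{\lambda(t-s)/2}$ for all $s\le t$. In particular,
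$$\Lambda_f(p)\le\tfrac12\Lambda_{\rm ind}(2p),$$
and $\Lambda_{\rm ind}(2p)<0$ implies $\sup_t\mathbb E\|w_t\|^p<\infty$.

(ii) For every $q\in(0,2p)$ and every $\gamma$, there is an on-policy problem with two states and one feature such that $\Lambda_{\rm ind}(q)<0$, but $\Lambda_f(p)>0$ for every $f$ satisfying Assumption 3.1.

**Proof.** (i) Choose $\lambda'\in(\Lambda_{\rm ind}(2p),\lambda)$ and $C_1\ge1$ with $\mathbb E\|\Psi_n\|^{2p}\le C_1e^{\lambda'n}$ for all $n$. Put $C_2=C_0^2C_1$.

Let $s$ be large, and let $g^i$ denote the $i$-th iterate of $g$. Cut $[s,t)$ into the *rows* $[g^i(s),g^{i+1}(s))\cap[s,t)$. There are $k\le1+(t-s)/f(s)$ nonempty rows. By Assumption 3.1, each row splits into at most two intervals on which $f$ is constant. Call these intervals *pieces*, and let $\Phi_J$ be the product over a piece $J$.

The map $g$ sends row $i$ into $[g^{i+1}(s),g^{i+2}(s))$. So, as $J$ ranges over the pieces of the even rows, the intervals $J$ and $g(J)$ are all disjoint. Lemma 1 gives

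$$\mathbb E\prod_{J\text{ in even rows}}\|\Phi_J\|^{2p}\le\prod_{J\text{ in even rows}}C_2e^{\lambda'|J|}. \tag{3}$$

The same holds for the odd rows. Submultiplicativity and the Cauchy–Schwarz inequality yield

$$\mathbb E\|\Phi_{s,t}\|^p\le C_2^{\,k}\,e^{\lambda'(t-s)/2}.$$

For large $s$ we have $(\ln C_2)/f(s)\le(\lambda-\lambda')/2$, which gives the stated bound. The finitely many smaller values of $s$ only change the constant. The last claim follows from (1), using Minkowski's inequality for $p\ge1$ and subadditivity of $u\mapsto u^p$ for $p<1$.

(ii) Fix $\kappa>q$ and a small $\delta>0$. Consider a problem with states $\{0,1\}$, one action, a uniform initial state and $\alpha=1$. The chain keeps its state with probability $e^{-\delta}$. Put $H=(1+e^{2\delta/\kappa})^{1/2}$ and

$$x(0)=(1-\gamma)^{-1/2},\quad x(1)=\sqrt H\,x(0),\quad r(0)=(1-\gamma)x(0),\quad r(1)=0. \tag{4}$$

Then $\hat A=-1$ on the transition $0\to0$ and $\hat A=-H$ on $1\to1$. Hence $M=0$ if both samples are $0\to0$, and $M=-e^{2\delta/\kappa}$ if both are $1\to1$.

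**Lemma 3.** If $\kappa>q$, then problem (4) has $\Lambda_{\rm ind}(q)<0$ for all small $\delta$.

The proof is in Section B.3. With probability $\frac12e^{-\delta g(t)}$, the single trajectory stays in state 1 through time $g(t)=t+o(t)$. Therefore $\Lambda_f(p)\ge\delta(2p/\kappa-1)$. This is positive if we take $\kappa\in(q,2p)$. ∎

Thus a fourth-moment eigenvalue test for two trajectories certifies mean-square stability of $A_t^\top$TD for all gap functions at once.

The second-moment test, by contrast, can overestimate the usable learning rate by an arbitrary factor. Take $\gamma=0$ and i.i.d. states with $x^2=H$ with probability $H^{-2}$, and $x^2=1$ otherwise. With two trajectories, $\mathbb EM^2\le1-2\alpha+4\alpha^2$, so every $\alpha<1/2$ is mean-square stable. With one trajectory, staying in the rare state gives
$$\Lambda_f(2)\ge2\ln\frac{\alpha H^2-1}{H}>0\qquad\text{for all }\alpha\ge 2/H,$$
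and $H>1$ can be arbitrarily large.

## 5 Almost Sure Analysis of $A_t^\top$TD

Moments can be dominated by events that a single run never meets, so we next ask whether one run can see the difference. At a constant learning rate, the iterates keep making excursions. We measure their size by

$$\theta=\limsup_{t\to\infty}\frac{\ln\|w_t\|}{\ln t}.$$

A bounded $q$-th moment implies $\theta\le1/q$ almost surely, by Markov's inequality and the Borel–Cantelli lemma. So the two-trajectory algorithm has $\theta\le1/q$ whenever $\Lambda_{\rm ind}(q)<0$.

Qian & Zhang (2025) observe that logarithmic gaps perform well in their experiments and suggest that (2) may be conservative. For excursions at a constant learning rate, (2) is exactly the right condition.

**Theorem 2.** Let Assumptions 2.1 and 3.1 hold, let $q>0$, and run $A_t^\top$TD.

(i) On every problem with $\Lambda_{\rm ind}(q)<0$, we have $\theta\le2/q$ almost surely. If (2) holds, then $\theta\le1/q$ almost surely.

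(ii) If (2) fails, then for every $\varepsilon>0$ and every $\gamma$, there is an on-policy problem with two states and one feature such that $\Lambda_{\rm ind}(q)<0$ and $\theta\ge2/q-\varepsilon$ almost surely.

**Proof.** (i) The first bound follows from Theorem 1 with $p=q/2$.

Now assume (2). Applying (3) to a single row, with $2p=q$, gives $c>0$ such that

$$\mathbb E\|\Phi_{s,t}\|^q\le Ce^{-2cq(t-s)}\qquad\text{for all large $s$ and all }t\in[s,g(s)].$$

Fix $\varepsilon>0$. By Markov's inequality,

$$\Pr\big(\|\Phi_{s,g(s)}\|>e^{-cf(s)}\big)\le Ce^{-cqf(s)},$$

$$\Pr\big(\exists\,t\in[s,g(s)]:\ \|\Phi_{s,t}\|>s^{1/q+\varepsilon}e^{-c(t-s)}\big)\le C's^{-1-q\varepsilon}.$$

Both bounds are summable in $s$, the first by (2). So almost surely neither event occurs for large $s$.

For such $s$ and any $t\ge s$, cut $[s,t)$ into complete rows and at most one incomplete row. Use the first estimate on the complete rows and the second on the incomplete one. This gives $\|\Phi_{s,t}\|\le t^{1/q+\varepsilon}e^{-c(t-s)}$. By (1), $\|w_t\|=O(t^{1/q+\varepsilon})$.

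(ii) Since (2) fails, there is a $B$ such that $f(2T)\le B\ln T$ for infinitely many $T$. Take problem (4) with $\kappa>q$, fix $\eta\in(0,1)$, and let $\delta$ be small. For such a $T$, put

$$m=f(2T)+2,\qquad n=\lfloor(1-\eta)\ln T/\delta\rfloor .$$

Then $n>2m$ for small $\delta$ and large $T$. Choose $\lfloor T/n\rfloor$ disjoint intervals of length $n$ in $[T,2T)$. Call one *successful* if its first $m$ states are 0 and the rest are 1.

Given the past, each interval is successful with probability at least $(1-e^{-\delta})^2T^{-(1-\eta)}$. So the probability that none is successful is at most $\exp(-c'T^\eta/\ln T)$ for some $c'>0$. This is summable in $T$. Almost surely, a successful interval $[u,u+n)$ therefore exists for all large $T$ in our sequence.

We follow the iterates through it.

- At step $u$ both samples are $0\to0$, which sets $w_{u+1}=1$.
- The TD error of $0\to0$ vanishes at $w=1$, so $w_{u+m-1}=1$.
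- At step $u+m-1$ the TD error is $\gamma(x(1)-x(0))\ge0$ and the other sample is $1\to1$. So $w_{u+m}\ge1$.
- In the next $n-2m$ steps both samples are $1\to1$.

Hence $|w_{u+n-m}|\ge e^{2\delta(n-2m)/\kappa}$, and $\theta\ge\frac2\kappa(1-\eta-2B\delta)$. Choose $\kappa$ close to $q$, then $\eta$ and $\delta$ small, and apply Lemma 3. ∎

## 6 Exact Stability Analysis of $A_t^\top$TD

Theorem 1 gives a sufficient condition for stability. We now look for the exact exponent, starting with a single feature.

Let $V(y,y')=|M(y,y')|^p$, and let $Y^1,\dots,Y^n$ be independent stationary copies of the chain. Define

$$Z_n=\mathbb E\prod_{i=1}^{n-1}\prod_{j=1}^nV(Y^i_j,Y^{i+1}_j).$$

This is the partition function of an $n\times n$ lattice with horizontal weights $P$ and vertical weights $V$.

**Theorem 3.** Let Assumptions 2.1 and 3.1 hold, let $K=1$, and suppose that $M$ never vanishes. Then

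$$\lim_{t\to\infty}\tfrac1t\ln\mathbb E|\Phi_{0,t}|^p=\lim_{n\to\infty}\tfrac1{n^2}\ln Z_n .$$

In particular, $\Lambda_f(p)$ does not depend on $f$. Moreover, $\Lambda_{\rm ind}(p)\le\Lambda_f(p)\le\frac12\Lambda_{\rm ind}(2p)$.

The condition on $M$ excludes only finitely many learning rates.

**Proof.** Fix $n$ and take the $N$ boxes of Lemma 2. They contain $Nn(n-1)$ of the $T$ pairs $(t,g(t))$ with $t<T$. This leaves $O(T/n)+o(T)$ pairs, and $\ln V$ is bounded. By Lemma 1, making the $nN\le T/n$ lines independent and stationary changes the expectation by a factor $e^{O(T/n)}$. Since $\ln Z_n=O(n^2)$, we obtain

$$\tfrac1T\ln\mathbb E|\Phi_{0,T}|^p=\tfrac NT\ln Z_n+O(1/n)+o(1)=\tfrac1{n^2}\ln Z_n+O(1/n)+o(1).$$

The constant in $O(1/n)$ is independent of $n$ and $T$. Letting $T\to\infty$ and then $n\to\infty$ shows that both limits exist and agree.

For the lower bound, note that $V$ is symmetric. So the kernel $\prod_jV(y_j,y'_j)$ defines a self-adjoint operator $\mathcal K$ on $L^2$ of the stationary law of paths of length $n$. For odd $n$, the spectral theorem and Jensen's inequality give

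$$Z_n=\langle1,\mathcal K^{n-1}1\rangle\ge\langle1,\mathcal K1\rangle^{n-1}=(\mathbb E|\Psi_n|^p)^{n-1}.$$

By the Perron–Frobenius theorem, $\frac1n\ln\mathbb E|\Psi_n|^p$ converges, so $\Lambda_f(p)\ge\Lambda_{\rm ind}(p)$. The upper bound is Theorem 1. ∎

**Example.** Take $\gamma=0$, one action, zero rewards, and two states $\sigma=\pm1$ with features 1 and 2. Let the transition probabilities be $e^{J\sigma\sigma'}/(2\cosh J)$ with $J>0$, and let $\alpha=2/17$. Then $|M|=15/17$ for equal states and $|M|=9/17$ for different states. For $p=2$, this means

$$V=\tfrac{135}{289}\,e^{J'\sigma\sigma'},\qquad J'=\ln\tfrac53 .$$

So $Z_n$ is, up to an explicit factor, the partition function of the square-lattice Ising model with couplings $J$ and $J'$. By Onsager (1944), the logarithm of the latter, divided by $n^2$, tends to $\ln2+\mathcal I$, where

$$\mathcal I=\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\ln\big(\cosh2J\cosh2J'-\sinh2J\cos u-\sinh2J'\cos v\big)\,du\,dv .$$

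The mean squared error of $A_t^\top$TD therefore has the exact exponent

$$\Lambda_f(2)=\ln\frac{135}{289\cosh J}+\mathcal I .$$

It fails to be analytic at the Ising critical point $\sinh2J\sinh2J'=1$, that is, when the chain switches state with probability $8/25$. In contrast, $\Lambda_{\rm ind}(2)$ is the logarithm of a simple Perron eigenvalue and is analytic in $J$.

With two features, the matrices no longer commute. The vertical interaction can then distinguish above from below, which is enough to encode tilings of the plane.

**Theorem 4.** Let $f(t)=\lfloor\ln^2(t+1)\rfloor$. From a finite set $\mathcal T$ of Wang tiles, one can compute a problem with rational data, $K=2$, one action, $\gamma=0$, zero rewards and a uniform initial state, such that Assumption 2.1 holds and, for all $\alpha$ in some neighborhood of 1,

$$\Lambda_f(2)\ge1\ \text{ if $\mathcal T$ tiles the plane},\qquad \Lambda_f(2)\le-1\ \text{ otherwise}.$$

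Consequently, no algorithm decides whether $A_t^\top$TD satisfies $\mathbb E\|w_t-w_*\|^2\to0$ for every $w_0$ on a given problem with rational data.

The proof is in Appendix A. It also follows that $\Lambda_f(2)$ cannot be computed to within an additive error smaller than 1. The neighborhood of $\alpha=1$ depends on $\mathcal T$, and we give no bound on its size.

## 7 Related Work

Qian & Zhang (2025) analyze $A_t^\top$TD under diminishing learning rates, and our results do not conflict with theirs. Yao (2023) studies the same update with independent samples. Tian et al. (2026) use two independent chains to solve a double sampling problem in average-reward TD. The exact analysis of Hu & Syed (2019) and the moment bounds of Srikant & Ying (2019) and Durmus et al. (2021) require the noise to be a time-homogeneous Markov chain. They cover the two-trajectory algorithm but not a growing gap.

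The closest probabilistic work is by Kifer & Sodin (2018). They consider products of matrices that depend on an i.i.d. sequence at superlogarithmically separated times. Under an irreducibility condition, they show that the almost sure Lyapunov exponents equal those obtained from independent copies. Their Markov version, as corrected in an erratum, concerns linearly spaced times. The Borel–Cantelli argument in Theorem 2(i) follows the same idea as their upper bound. Theorem 1 shows that the equality fails for moment exponents.

Large deviations of sums along arithmetic progressions, and their relation to spin systems, are studied by Carinci et al. (2012) and Kifer & Varadhan (2014). Winding a sequence into a planar lattice goes back to Kramers & Wannier (1941). Splitting dependent terms into groups of independent ones, as in Theorem 1, goes back to Hoeffding (1963). The spectral bound in Theorem 3 is the device of Calkin & Wilf (1998).

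Blondel & Tsitsiklis (2000) prove that boundedness of matrix products under *arbitrary* switching is undecidable. Mean-square stability under Markov switching is decidable, so the undecidability in Theorem 4 comes from the growing gap. Our reduction starts from the theorem of Berger (1966).

## 8 Conclusion

A growing gap makes the two samples in each update independent, but it does not turn one trajectory into two. Reusing the samples costs up to half of the stable moments. A single run avoids the corresponding doubling of the excursion exponent on every problem exactly when the gap is superlogarithmic. A fourth-moment test certifies mean-square stability, and no algorithmic test can be both necessary and sufficient. These are worst-case statements about constant learning rates, and we have not measured the effect on benchmark tasks.

## A Proof of Theorem 4

A Wang tile is a unit square with colored edges. Tiles may be translated, and adjacent edges must have the same color. Berger (1966) proved that no algorithm decides whether a finite set $\mathcal T$ of tiles can tile the plane. By compactness, $\mathcal T$ tiles the plane if it tiles arbitrarily large squares.

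We build a Markov chain that guesses a tiling row by row. Horizontal constraints are enforced by its transitions. A violated vertical constraint makes a short product of update matrices vanish, while a correct guess lets the product grow quickly.

Throughout, fix $t_*$ such that $f(t)>17$ and $f(g(t))\le f(t)+1$ for $t\ge t_*$. In particular, $g(t+1)-g(t)\le2$ for $t\ge t_*$.

### A.1 From tiles to labels

Rows of tiles will be separated by walls. A binary counter forces the rows to keep widening.

A *letter* is either the wall $\#$, or a tuple consisting of a tile, a binary digit, a binary carry, and a flag that says whether the letter is *fresh*. The wall has carry 1 and is not fresh. Each letter $z_k$ of a sequence will have a *parent*, located at a position $\phi(k)$. We impose four rules.

- **(R1)** If $z_k$ is fresh, then $\phi(k)=\phi(k-1)$. Otherwise $\phi(k)=\phi(k-1)+1$.
- **(R2)** If $z_{k-1}$ is fresh, then $z_k=\#$. If $z_k=\#$, then $z_{k-1}$ has carry 0.
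- **(R3)** If neither $z_{k-1}$ nor $z_k$ is a wall, their tiles match horizontally.
- **(R4)** Suppose $z_k$ is not fresh. Then it is a wall if and only if its parent is. If it is not a wall, its tile matches on top of its parent's tile, and
$$\mathrm{digit}(z_k)+2\,\mathrm{carry}(z_k)=\mathrm{digit}(\text{parent})+\mathrm{carry}(z_{k-1}).$$

The position of the parent will be known only approximately, so we add redundancy. An *ordinary label* consists of

- a *clock* in $\mathbb Z_{10}$;
- a *window* of five letters, indexed by $-2,\dots,2$;
- a *claim*, made of an element of $\mathbb Z_{10}$ and a letter.

The intended label at position $k$ has clock $k$, window $(z_{k-2},\dots,z_{k+2})$, and as its claim $\phi(k)$ and the parent letter.

Draw an edge from one ordinary label to another if the clock increases by one, the windows overlap consistently, and (R1)–(R4) hold for their central letters. In these rules, the claims stand in for the parents, and (R1) is read modulo 10.

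Say that $\sigma'$ *fits on* $\sigma$ if, for some $|j|\le2$, the claim of $\sigma'$ consists of the clock of $\sigma$ plus $j$ and entry $j$ of the window of $\sigma$.

**Lemma 4.** (a) Suppose there are bi-infinite paths $(\sigma^i_k)_{k\in\mathbb Z}$ of ordinary labels, $i\ge0$, such that $\sigma^{i+1}_k$ always fits on $\sigma^i_k$. Then $\mathcal T$ tiles the plane.

(b) Given $L\ge2$, one can compute $k_1$ with $k_1L>g(t_*+17)$ and the following property. If $\mathcal T$ tiles the plane, there is a path $(\sigma_k)_{k\ge k_1}$ of ordinary labels such that $\sigma_{\lfloor g(t)/L\rfloor}$ fits on $\sigma_{\lfloor t/L\rfloor}$ for all $t\ge k_1L$.

The proof is in Section B.4.

Add two special labels, $*$ and $\bot$. The set $F$ of *forbidden pairs* consists of all pairs $(\bot,\sigma')$, and all pairs $(\sigma,\sigma')$ of ordinary labels such that $\sigma'$ does not fit on $\sigma$.

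### A.2 From labels to features

With $\gamma=0$ and one action, $\hat A=-xx^\top$. A step with lower feature $x=x(S_t)$ and upper feature $x'=x(S_{g(t)})$ has the matrix

$$M(x,x')=I-\alpha(x^\top x')\,x'x^\top .$$

Let $\alpha=1$. This matrix is invertible unless $x^\top x'=\pm1$. If $x^\top x'=1$, it has kernel $\mathbb Rx'$ and range $x^\perp$. So, if $x_1^\top x_1'=x_2^\top x_2'=1$, then

$$M(x_2,x_2')M(x_1,x_1')=0\iff x_1^\top x_2'=0. \tag{5}$$

Give each $e=(\sigma,\sigma')\in F$ with $\sigma\ne\sigma'$ its own integer $s_e\ge2$. Define two strings of two vectors each:

$$\text{lock}_e=\big(s_e(1,1),\ s_e(1,0)\big),\qquad\text{key}_e=\big(s_e^{-1}(1,0),\ s_e^{-1}(1,-1)\big).$$

The lock belongs to $\sigma$ and the key belongs to $\sigma'$. By (5), a lock directly below its key gives product zero, while a key directly below its lock gives a nonzero product.

For each $(\sigma,\sigma)\in F$, choose a rational orthonormal pair $(u_\sigma,u_\sigma^\perp)$. It belongs to $\sigma$ and is called its *mirror*. A mirror directly below itself gives product zero.

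Each equation $u^\top z=\pm1$ has finitely many solutions on the unit circle, and the circle has infinitely many rational points. So we can choose the mirrors one at a time so that the following holds.

> **(G)** Two of the vectors above, not necessarily distinct, have inner product $\pm1$ only if they are the same mirror vector, or one is from $\text{lock}_e$ and the other from $\text{key}_e$ for the same $e$.

A *word* is a string of positions, each either *free* or *marked* with a vector. When one string lies above another, an *erasure* is a run of at most three consecutive columns, marked in both strings, whose matrices have product zero at $\alpha=1$.

**Lemma 5.** One can compute $L\ge3$ and a word $W_\sigma$ of length $L$ for each label $\sigma$, marked only with copies of the locks and keys and with the mirror vectors that belong to $\sigma$, such that:

- **(W1)** If $(\sigma,\sigma')\in F$ and $W_{\sigma'}$ lies above $W_\sigma$, shifted by at most $2L/3$, then there is an erasure.
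- **(W2)** In any concatenation of words, any 100 consecutive positions contain at most four marked positions and meet at most one copy of a lock or key.

The proof is in Section B.5.

We now define the problem. Append one free position to $W_\bot$, and take $k_1$ from Lemma 4(b). Extend the graph of ordinary labels in two ways.

- Add a directed path of $k_1$ vertices labeled $*$. Its last vertex has an edge to every ordinary label.
- Add a vertex labeled $\bot$, with edges to and from every vertex, including itself.

The Markov chain walks on this graph and spells out the word of each vertex, one position per time step. We call each occurrence of a word a *block*. At a marked position, the feature is the marked vector. At a free position, the chain chooses among the three features $0$, $G\nu_1$ and $G\nu_2$. The integer $G$ and the linearly independent unit vectors $\nu_1,\nu_2$ are fixed in Section A.4.

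Thus a state records a vertex, a position and, at a free position, one of three choices. Each transition is uniform over the permitted successors. The number of states $|\mathcal S|$ does not depend on $G$.

The vertex $\bot$ makes the chain irreducible. It lies on cycles of the coprime lengths $L+1$ and $2L+1$, so the chain is aperiodic. The features span $\mathbb R^2$, so $A=-\mathbb E[xx^\top]$ is nonsingular. Hence Assumption 2.1 holds.

### A.3 If there is no tiling, the algorithm is stable

Suppose that an array of states indexed by $\mathbb Z^2$ has rows that are paths of the chain, and has no erasure between adjacent rows.

For each block, some block in the row above starts within distance $(L+1)/2\le2L/3$ of its start. By (W1), no block has label $\bot$. Walking backward from a vertex labeled $*$ always reaches $\bot$, so no block has label $*$ either.

All blocks are therefore ordinary and have length $L$. Number them so that block $k$ of each row starts within $L/2$ of block $k$ of the row below. By (W1), each label fits on the one below. Lemma 4(a) then gives a tiling of the plane.

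Now assume that $\mathcal T$ does not tile the plane. By compactness, there is an $n$ such that every $n\times n$ array whose rows are paths of the chain contains an erasure. By Lemma 2, there is a $c_0>0$ such that, for large $T$, every trajectory has at least $c_0T$ disjoint erasures among its first $T$ steps.

Let $|\alpha-1|\le\varepsilon\le1$. There is a constant $C\ge1$, independent of $\varepsilon$, such that each step has norm at most $C$ and each erasure has norm at most $C\varepsilon$. For small $\varepsilon$, every trajectory therefore satisfies

$$\|\Phi_{0,T}\|\le C^T(C\varepsilon)^{c_0T}\le e^{-T}$$

for large $T$. Hence $\Lambda_f(2)\le-1$.

### A.4 If there is a tiling, the algorithm is unstable

**The constants.** These are computed without knowing whether a tiling exists. Let $\mathcal N$ be the finite set of nonzero products of at most 16 matrices $M(x,x')$, where $\alpha=1$ and $x,x'$ are marked vectors. It includes the empty product $I$.

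Choose rational unit vectors $\nu_1,\nu_2$, neither parallel nor orthogonal, such that $\nu_i^\top N\ne0$ for $i=1,2$ and all $N\in\mathcal N$. Each $N$ excludes at most one direction, so this is possible. Then

$$\text{for every $i$ and $N\in\mathcal N$, there is a $j$ with }\nu_i^\top N\nu_j\ne0. \tag{6}$$

Let $C\ge1$ be a rational bound for the norms in $\mathcal N$. Let $c\in(0,1]$ be $|\nu_1^\top\nu_2|$ times the smallest nonzero value of $|\nu_i^\top N\nu_j|$. Choose $G$ such that

$$G^4\ge16C^2/c^2,\qquad\tfrac2{17}\ln(cG^4/2)\ge1+\ln|\mathcal S|. \tag{7}$$

Now assume that $\mathcal T$ tiles the plane. We construct one trajectory on which the product grows quickly.

**The labels.** Follow the $k_1$ vertices labeled $*$, and then the path of Lemma 4(b). For every $t$, the pair of labels at times $t$ and $g(t)$ is then not forbidden.

**The free positions.** Call a time $t\ge t_*$ *active* if $t$ and $g(t)$ are free, and $g^{-1}(t)$ is free whenever it exists. Give inactive free positions the feature 0. Active positions will get $G\nu_1$ or $G\nu_2$.

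Each step then has two marked features, or has matrix $I$, or has two active positions. Call steps of the last kind *large*.

A step $t\ge t_*$ is large unless one of $g^{-1}(t),t,g(t),g^2(t)$ is marked. Over 17 consecutive steps, each of these four injective maps takes its values within 65 consecutive positions. By (W2), at most 16 of the 17 steps fail to be large. So the large steps $t_0<t_1<\cdots$ satisfy $t_0\le t_*+16$ and $t_{k+1}-t_k\le17$.

**The products between large steps.** Let $N_k$ be the product, at $\alpha=1$, of the steps strictly between $t_k$ and $t_{k+1}$. We claim that $N_k\ne0$.

No pair of labels on our trajectory is forbidden. So no mirror vector meets itself, and no lock vector lies below a vector of its key. By (G), every singular step has a key vector below a vector of its lock.

By (W2), the singular steps in $N_k$ involve only one copy of a key and one copy of a lock. So there are at most two of them. If there are two, they are consecutive and the key lies directly below the lock, which gives a nonzero product. All other steps are invertible. Hence $N_k\in\mathcal N$.

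**The directions.** Let $Gv_k$ and $Gv_k'$ be the features at $t_k$ and $g(t_k)$. Assign directions to the active positions in increasing order of time. When we reach $g(t_k)$, the direction $v_{k+1}$ is already assigned, because $t_{k+1}\le t_k+17<g(t_k)$. By (6), we can choose $v_k'$ such that $v_{k+1}^\top N_kv_k'\ne0$. All other active positions get the direction $\nu_1$.

**The growth.** Put $a_k=-(v_{k+1}^\top v'_{k+1})N_k^\top v_{k+1}$. Then

$$\Phi_{t_k+1,\,t_{k+1}+1}=G^4\big(v'_{k+1}a_k^\top+E_k\big),\qquad\|a_k\|\le C,\qquad|a_k^\top v_k'|\ge c.$$

At $\alpha=1$ we have $E_k=G^{-4}N_k$, so $\|E_k\|\le c^2/(16C)$ by (7). Only finitely many different strings of steps occur. So $\|E_k\|\le c^2/(8C)$ for all $k$ and all $\alpha$ near 1.

Let $\|e\|\le c/(2C)$. Then

$$(v'_{k+1}a_k^\top+E_k)(v_k'+e)=\beta\,(v'_{k+1}+e'),$$

where $\beta=a_k^\top(v'_k+e)$ satisfies $|\beta|\ge c/2$, and $\|e'\|\le2\|E_k\|/|\beta|\le c/(2C)$. Induction gives

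$$\|\Phi_{t_0+1,\,t_k+1}v_0'\|\ge\tfrac12(cG^4/2)^k .$$

The steps before $t_0$ involve only the word $W_*$, which contains no lock and no mirror. They are therefore invertible for $\alpha$ near 1. The step $t_0$ has determinant $1-\alpha G^4(v_0^\top v_0')^2$, which is nonzero by (7), since $|v_0^\top v_0'|\ge c$. So $\Phi_{0,t_0+1}$ is invertible.

All steps have bounded norm, and large steps are at most 17 apart. Hence, on this trajectory, $\|\Phi_{0,t}\|\ge c'(cG^4/2)^{t/17}$ for some $c'>0$ and all $t$.

The chain follows this trajectory through time $g(t)=t+o(t)$ with probability at least $|\mathcal S|^{-g(t)-1}$. By (7),

$$\Lambda_f(2)\ge\tfrac2{17}\ln(cG^4/2)-\ln|\mathcal S|\ge1 .$$

Since the rewards are zero, $w_t-w_*=\Phi_{0,t}w_0$. So at $\alpha=1$, the mean squared error tends to zero for every $w_0$ exactly when $\mathcal T$ does not tile the plane. Berger's theorem completes the proof. ∎

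## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

By the Markov property, the ratio of the two laws is a product of $k$ factors, one for each interval. The factor of an interval is the conditional probability of its first value $y$, given the earlier intervals, divided by $d(y)$. This is at most $1/\min_yd(y)$.

Choose $m_0$ such that $P^m(y',y)\ge d(y)/2$ for all $m\ge m_0$ and all $y,y'$. Under the separation condition, each factor is at least $1/2$. Take $C_0=\max\{2,1/\min_yd(y)\}$. ∎

### B.2 Proof of Lemma 2

The interval $[m_0,T)$ splits into at most $f(T)+1$ intervals on which $f$ is constant. Discard the finitely many times with $f(t)<n+m_0$. Cut each remaining interval, on which $f=h$, into stretches of length $nh$. The remainders have total length at most $nf(T)(f(T)+1)=o(T)$.

A stretch starting at $u$ contains $\lfloor h/(n+m_0)\rfloor$ boxes, with corners $u,\ u+(n+m_0),\ u+2(n+m_0),\dots$. Each of their lines is followed by $m_0$ unused positions. Rounding down wastes a fraction at most $(n+m_0)/h$ of the stretch. Since $f\to\infty$, this waste also totals $o(T)$. ∎

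### B.3 Proof of Lemma 3

We have $\mathbb E|\Psi_n|^q=\frac14\mathbf 1^\top Q^n\mathbf 1$. Here $Q$ is a nonnegative matrix indexed by pairs of states, and each entry is the probability of a pair of transitions times $|M|^q$.

The off-diagonal entries of $Q$ are $O(\delta)$. The diagonal entry at the pair $(1,1)$ is $e^{-2\delta(1-q/\kappa)}$. The other diagonal entries are at most $(H-1)^q$, which tends to $(\sqrt2-1)^q<1$ as $\delta\to0$.

Let $v$ equal 1 at $(1,1)$ and $\sqrt\delta$ elsewhere. At $(1,1)$, the vector $Qv$ equals $1-2\delta(1-q/\kappa)+O(\delta^{3/2})$. Elsewhere it is at most $(H-1)^q\sqrt\delta+O(\delta)$. For small $\delta$, we thus have $Qv<v$ in every entry, and the spectral radius of $Q$ is less than 1. ∎

### B.4 Proof of Lemma 4

(a) Read each label as its central letter. For position $k$ of row $i+1$, put $\phi(k)=k+j$, where $j$ witnesses that $\sigma_k^{i+1}$ fits on $\sigma_k^i$. Since the windows overlap consistently, the claimed letter is the letter at position $\phi(k)$ of row $i$.

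The difference $\phi(k)-\phi(k-1)$ lies in $[-3,5]$. It is congruent modulo 10 to the value required by (R1), so it equals that value. Hence (R1)–(R4) hold with true parents in the row below.

If there is no wall, then no letter is fresh, and each $\phi$ is a translation. The rows then tile a half-plane.

Otherwise, some row has a wall. Fresh letters are never adjacent, so each $\phi$ is onto and has finite fibers. The leftmost preimage of a position is not fresh. By (R4), the wall therefore continues through all higher rows. Give it index 0 in each of them, and let $n_i\le\infty$ be the number of consecutive non-wall letters that follow it in row $i$.

We show by induction on $j\le n_i$ that letter $j$ of row $i+1$ is not fresh and has parent $j$. If it were fresh, letter $j+1$ would be a wall with parent $j$. This contradicts (R4), because letter $j$ of row $i$ is not a wall. So the first $n_i$ tiles of the two rows match vertically, and $n_{i+1}\ge n_i$.

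If $n_{i+1}=n_i<\infty$, then by (R2) and (R4) the binary number between the walls increases by one without overflow. This cannot continue forever. Hence $n_i\to\infty$, and $\mathcal T$ tiles arbitrarily large squares.

(b) Put $h(k)=\lfloor f(kL)/L\rfloor$. Since $f(t)\ge\ln^2(t+1)-1$, we can compute $k_0\ge1$ such that $k_0L>g(t_*+17)$ and $2^{h(k)-1}>k$ for all $k\ge k_0$. Define $h_i=h(k_i)$ and $k_{i+1}=k_i+h_i$. Because $k_{i+1}L\le g(k_iL)$,

$$f(k_{i+1}L)\le f(k_iL)+1,\qquad h_{i+1}\in\{h_i,h_i+1\}. \tag{8}$$

Call the positions $[k_i,k_{i+1})$ *group $i$*. Fill group $i$ with a wall followed by $h_i-1$ letters, as follows.

- The tiles are the first $h_i-1$ tiles of row $i$ of a tiled quadrant.
- The digits spell the number $i$, least significant digit first.
- The last letter is fresh exactly when $i\ge1$ and $h_i>h_{i-1}$.
- The carries are those produced by adding 1 to $i-1$. They are 0 in group 0 and at fresh letters.

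For $k$ in group $i+1$, put $\phi(k)=k-h_i$, or $\phi(k)=k-h_i-1$ if $z_k$ is fresh. No addition overflows, because $i+1\le k_i<2^{h_i-1}$. So the rules hold, and the intended labels $\sigma_k$, $k\ge k_1$, form a path.

Let $t\ge k_1L$, $j=\lfloor t/L\rfloor$ and $k=\lfloor g(t)/L\rfloor$, with $k$ in group $i+1$. Then $f(t)\ge f(g(t))-1\ge f(k_iL)-1$. By (8), also $f(t)\le f(k_{i+2}L)\le f(k_iL)+2$. Therefore

$$h_iL-1\le f(t)\le(h_i+1)L+1 .$$

It follows that $h_i-1\le k-j\le h_i+2$, so $|\phi(k)-j|\le2$. Thus $\sigma_k$ fits on $\sigma_j$. ∎

### B.5 Proof of Lemma 5

Each word consists of a prefix of one fixed length, followed by cells of length 400.

The prefix of $W_\sigma$ is free unless $(\sigma,\sigma)\in F$. In that case, it contains the following groups:

- the string $u_\sigma,u_\sigma,u_\sigma^\perp,u_\sigma^\perp$;
- for each $2\le\Delta\le400$, two mirrors whose starts are $\Delta$ apart.

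The groups are separated from each other, and from the ends of the prefix, by 100 free positions. This gives (W1) for $\sigma=\sigma'$ and all shifts of size at most 400. For the shifts $\pm1$, the erasure consists of the two complementary orthogonal projections with an identity step between them.

Independently in each cell of each word, choose uniformly one lock, key or mirror that belongs to the word. There is at least one, because $(\bot,\sigma)\in F$, and there are at most $|F|$. Place it at an offset chosen uniformly from $\{50,\dots,300\}$, and leave the rest of the cell free. Every outcome satisfies (W2).

Fix a remaining case of (W1), with shift $\Delta=400a+\Delta'$ and $|\Delta'|\le200$. Offset $o$ of cell $i$ of the upper word lies above offset $o+\Delta'$ of cell $i+a$ of the lower word. Both offsets can lie in $\{50,\dots,300\}$. These two cells are distinct, since $a\ne0$ when $\sigma=\sigma'$. So they produce an erasure with probability at least $(251|F|)^{-2}$.

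Since $|\Delta|\le2L/3$, there are at least $L/1200-O(1)$ such pairs of cells. At least half of them can be chosen disjoint, and these succeed independently. The case therefore fails with probability $e^{-\Omega(L)}$.

There are at most $2L|F|$ cases, so suitable words exist for large $L$. Both properties can be checked in finite time, so exhaustive search finds them. ∎
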